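\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\LARGE \bf On the Order of Differences Needed to Certify Stability of Discrete-Time Systems with Time-Varying Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This letter asks how high an order of state differences a quadratic Lyapunov--Krasovskii functional needs when the delay of a discrete-time linear system varies arbitrarily in $[d_l,h]$. Suppose that the undelayed matrix is Schur, that the $1$-radius $\gamma$ of the Markov parameters lies in $(0,1)$, and that $d_l\le h/2$. The least order is then asymptotic to $h\ln h/(2\ln(1/\gamma))$, whether or not the weights depend on the delay. The critical scalar system $x(\kappa+1)=ax(\kappa)-(1-a)x(\kappa-d(\kappa))$, $0<a<1$, behaves differently. For fixed $d_l$, and up to polynomial factors, its least order is $a^{-h}$ with constant weights and $a^{-h/2}$ with delay-dependent weights. This case governs a standard benchmark, on which the largest certifiable delay grows only logarithmically with the order, although the true delay margin is infinite.
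\end{abstract}

\begin{keywords}
Discrete-time systems, Higher-order differences, Lyapunov--Krasovskii functional, Conservatism, Time-varying delay
\end{keywords}

\section{Introduction}

Digital control loops closed over networks are commonly modelled as discrete-time systems with a time-varying delay. Stability criteria for such systems are compared through the maximal admissible upper bound (MAUB) on the delay that they certify. Most of them combine a quadratic Lyapunov--Krasovskii functional (LKF) with a summation inequality and lead to linear matrix inequalities (LMIs)~\cite{gao,chen,zhang}.

The usual functionals involve the state and its first difference. The second difference was added in~\cite{filters}. Echakroune, Tissir and Belamfedel Alaoui~\cite{source} extended the matrix-separation inequality of~\cite{zhang} to cover it. Their functional also contains $x(\kappa-d(\kappa))$, so that its weights depend on the delay. These two devices suggest a question. If one continues to third, fourth and higher differences, at what order is a given delay interval certified, and how much do delay-dependent weights save?

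Two lines of work bear on this question. The first gives sufficient orders. LKFs correspond to Lyapunov functions of a lifted switched system~\cite{hetel}. Every stable switched linear system is certified by a sum of squared norms over enough steps~\cite{nonmono,finite}, and by a path-dependent quadratic function~\cite{lee}. For a lifted system of dimension $n'$ and joint spectral radius $\varrho$, dependence on $r$ consecutive modes suffices when~\cite[Ths.~5.1 and~6.1]{pathcomplete}
\begin{equation}\label{known}
n'\varrho^{2(r+1)}<1 .
\end{equation}
The second line gives negative results. The dimension factor in~\eqref{known} is tight for $r=0$~\cite{ando}, and specially chosen matrix families require Lyapunov functions of unbounded complexity~\cite{lower}. Neither line determines the order that a given delay system needs.

The contributions of this letter, all for delays with no rate constraint, are as follows.
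\begin{enumerate}
\item[(i)] For a Schur undelayed matrix, a loop gain $0<\gamma<1$ and $d_l\le h/2$, the least order is found asymptotically, with its constant (Theorem~\ref{th1}).
\item[(ii)] For a scalar system with $\gamma=1$ and fixed $d_l$, the least order is exponential in $h$, and delay-dependent weights exactly halve the exponent (Theorems~\ref{th2} and~\ref{th3}). The functional that achieves this has about the square root of the order required by~\eqref{known}.
\item[(iii)] For the benchmark in~\cite[Example~2]{source}, the MAUB at order $r$ is found asymptotically. An explicit certificate also shows that the bounds tabulated there for the proposed criterion cannot be obtained from a functional of that form.
\end{enumerate}

\textbf{Notation.} The Euclidean, maximum and spectral norms are $|\cdot|$, $|\cdot|_\infty$ and $\|\cdot\|$, and $|z|_P^2=z^\top Pz$. The two largest singular values of a matrix are $\sigma_1\ge\sigma_2$. Sums of sets are Minkowski sums, $\mathbb E$ denotes expectation, and $\Delta x(\kappa)=x(\kappa+1)-x(\kappa)$. The letters $c,C$ denote positive constants that do not depend on $h$ or $r$ and may change from line to line.

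\section{Preliminaries and problem formulation}

We study the system
\begin{equation}\label{sys}
x(\kappa+1)=Bx(\kappa)+B_dx(\kappa-d(\kappa)),\quad x(\kappa)\in\mathbb R^n,
\end{equation}
where $d(\kappa)$ is any sequence in $\mathcal D=\{d_l,\dots,h\}$ and $d_l\ge1$. With $\phi(\kappa)=\mathrm{col}\{x(\kappa),\dots,x(\kappa-h)\}$, it reads $\phi(\kappa+1)=A_{d(\kappa)}\phi(\kappa)$.

The differences $\Delta^jx(i)$ with $0\le j\le r$ and $\kappa-h\le i\le\kappa$ span the same linear forms as
\[
\xi(\kappa)=\mathrm{col}\{x(\kappa-h),\dots,x(\kappa+r)\}.
\]
The next definition therefore covers every nonnegative quadratic expression in these differences.

\begin{definition}
An \emph{LKF of order $r$} is a function $V(\kappa)=|\xi(\kappa)|_P^2$, with $P\succeq0$, such that $\Delta V(\kappa)<0$ for every delay sequence and every $\phi(\kappa)\ne0$. It is \emph{constant} if $P$ is fixed. It is \emph{scheduled} if $P$ may be any function of $d(\kappa),\dots,d(\kappa+r-1)$. The least orders of the two kinds are denoted by $r_c(h)$ and $r_s(h)$.
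\end{definition}

Clearly $r_s\le r_c$. Our aim is to determine both. Expressing $\xi(\kappa)$ through $\phi(\kappa)$ shows that a scheduled LKF amounts to matrices $P_w\succ0$, $w\in\mathcal D^r$, satisfying
\begin{equation}\label{lmi}
A_{w_0}^\top P_{w_1\cdots w_r}A_{w_0}\prec P_{w_0\cdots w_{r-1}},\quad w_0,\dots,w_r\in\mathcal D .
\end{equation}

\begin{remark}\label{rem1}
The definition uses the exact forward difference. Lower bounds on the order thus hold whatever summation inequality or matrix separation is applied afterwards. They also cover the weaker requirement $\Delta V\le-\epsilon|x(\kappa)|^2$. Indeed, adding $\epsilon\sum_{i=1}^h2^{-i}|x(\kappa-i)|^2$ to $V$ makes the difference negative definite in $\phi(\kappa)$.
\end{remark}

A \emph{relaxed delay} is a probability vector $p$ on $\mathcal D$. It acts by $A_p=\sum_dp(d)A_d$, so that the delayed term becomes a convex combination of past states. We need the following standard convexity argument.

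\begin{lemma}\label{lem1}
Suppose that~\eqref{lmi} holds. Let $P_{p_0\cdots p_{r-1}}$ be the mean of $P_w$ over independent letters with laws $p_0,\dots,p_{r-1}$. Then~\eqref{lmi} holds for relaxed delays. Moreover, for each nonempty sequence $u$ of at least $r$ relaxed delays there is $P_u\succ0$ such that
\[
|\phi'|_{P_u}<|\phi|_{P_u}
\]
whenever $\phi'$ is reached from $\phi\neq0$ by a finite relaxed sequence that begins with $u$.
\end{lemma}

\begin{proof}
Put $P'=P_{p_1\cdots p_r}$. Averaging~\eqref{lmi} gives $\sum_dp_0(d)A_d^\top P'A_d\prec P_{p_0\cdots p_{r-1}}$. By convexity, the left side dominates $A_{p_0}^\top P'A_{p_0}$. For the second claim, let $P_u$ be the matrix indexed by the first $r$ terms of $u$. Append $u$ to the given sequence and chain the inequalities.
\end{proof}

\section{Main results}

\subsection{The Order Below the Critical Gain}

Let $B$ be Schur and put $G_j=B^jB_d$. Define
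\[
\gamma_k=\sum_{j_1,\dots,j_k\ge0}\|G_{j_1}\cdots G_{j_k}\|,\qquad
\gamma=\lim_{k\to\infty}\gamma_k^{1/k}.
\]
By submultiplicativity, the limit exists and $\gamma_k\ge\gamma^k$. The number $\gamma$ is the unnormalized $1$-radius of the family $(G_j)$. For $n=1$ it equals $|B_d|/(1-|B|)$.

For a compact convex set $K=-K$, let $\mathcal M(K)=\sum_{j\ge0}G_jK$. The set $K$ constructed in the next proof is of the type used by Protasov~\cite{protasov} to describe the $1$-radius. From it we build a finite pulse whose own values supply the input needed to reproduce it.

\begin{lemma}\label{lem2}
(a) If $\mu>\gamma$, there is a norm $|\cdot|_\mu$ whose unit ball $K_\mu$ satisfies $\mathcal M(K_\mu)\subseteq\mu K_\mu$.

(b) If $0<\lambda<\gamma$, there are $\ell\geq1$ and sequences $y\ne0$ and $v$ in $\mathbb R^n$, vanishing outside $\{0,\dots,\ell-1\}$, such that for all $t\in\mathbb Z$
\begin{align}
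&y(t+1)=By(t)+B_dv(t),\nonumber\\
&\pm\lambda v(t)\in\mathrm{conv}\{y(0),\dots,y(\ell-1)\}.\label{pulse}
\end{align}
\end{lemma}

\begin{proof}
Let $\mathbb B$ be the Euclidean unit ball. The support function of $\mathcal M^k(\mathbb B)$ at $z$ is $\sum|(G_{j_1}\cdots G_{j_k})^\top z|\le\gamma_k|z|$. Hence $K_\mu=\sum_{k\ge0}\mu^{-k}\mathcal M^k(\mathbb B)$ is a symmetric convex body, and
\[
\mathcal M(K_\mu)+\mu\mathbb B=\mu K_\mu .
\]
This proves (a).

The values of the support function of $K_\mu$ at the $n$ coordinate vectors add up to at least $\sum_k\mu^{-k}\gamma^k$. The radius of $K_\mu$ thus tends to infinity as $\mu\downarrow\gamma>0$. Rescale $K_\mu$ to radius one and apply Blaschke's selection theorem. Since $\mathcal M$ is Lipschitz in the Hausdorff metric, we obtain a symmetric compact convex set $K\ne\{0\}$ with $\mathcal M(K)=\gamma K$.

Fix $\lambda'\in(\lambda,\gamma)$. The set $K$ is a neighbourhood of zero in its span, and this span contains every $G_jK$. Hence $\sum_{j\ge J}G_jK\subseteq(\gamma-\lambda')K$ for some $J$. Comparing support functions gives
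\[
\lambda'K\subseteq\sum_{j<J}G_jK .
\]
Choose a finite set $\mathcal F\subset\lambda'K$ whose convex hull contains $\lambda K$. For each $f\in\mathcal F$, some $K$-valued input $v_f$ supported on $\{0,\dots,J-1\}$ steers $y(0)=0$ to $y(J)=f$.

Write $\det(zI-B^s)=\sum_{i=0}^n\alpha_iz^{n-i}$, with $s\ge J$ so large that all $|\alpha_i|\le1$. The terms of the input $\sum_i\alpha_iv_f(\cdot-is)$ have disjoint supports, so this input is $K$-valued. Its response equals $f$ at time $J$. At time $ns+J$ the response equals $\sum_i\alpha_iB^{(n-i)s}f$, which is zero by the Cayley--Hamilton theorem. Concatenating these inputs over $f\in\mathcal F$ proves (b).
\end{proof}

\begin{theorem}\label{th1}
Let $B$ be Schur and $0<\gamma<1$. As $h\to\infty$, uniformly over $1\le d_l\le h/2$,
\[
r_s(h)\sim r_c(h)\sim\frac{h\ln h}{2\ln(1/\gamma)} .
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Take $\gamma<\mu<\nu<1$. Choose $L$ such that the norm of $B^L$ induced by $|\cdot|_\mu$ is at most $\nu-\mu$. For $\kappa\ge L$, iterating~\eqref{sys} $L$ times and using Lemma~\ref{lem2}(a) gives
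\[
|x(\kappa)|_\mu\le\nu\max_{\kappa-L-h\le i<\kappa}|x(i)|_\mu .
\]
Growth during the first $L$ steps is bounded independently of $h$. By induction, $|x(\kappa)|\le C\nu^{\kappa/(h+L)}|\phi(0)|$, and so
\[
|\phi(\kappa)|^2\le C(h+1)\nu^{2(\kappa-h)/(h+L)}|\phi(0)|^2 .
\]
The constant functional
\begin{equation}\label{plain}
V(\kappa)=\sum_{i=0}^r|\phi(\kappa+i)|^2
\end{equation}
of~\cite{nonmono,finite} has $\Delta V=|\phi(\kappa+r+1)|^2-|\phi(\kappa)|^2$. It is therefore an LKF for some $r=(1+o(1))h\ln h/(2\ln(1/\nu))$. Let $\nu\downarrow\gamma$.

\emph{Lower bound.} Fix $0<\lambda<\gamma$ and take $y,v,\ell$ from Lemma~\ref{lem2}(b). Put $E=\lfloor h/\ell\rfloor-1$, so that $(E+1)\ell\le h<(E+2)\ell$. Consider pulse trains
\begin{equation}\label{train}
x(t)=\sum_ic_i\,y(t-i\ell),\qquad c_i\in\mathbb R,
\end{equation}
and call $\{i\ell,\dots,i\ell+\ell-1\}$ slot $i$.

If $E/2+2\le e\le E$, the distance from any time in slot $i$ to any time in slot $i-e$ lies in $[h/2,h]$. By~\eqref{pulse}, the \emph{move}
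\[
c_i=\theta c_{i-e},\qquad|\theta|\le\lambda,
\]
is then realized on slot $i$ by $\ell$ relaxed delays that depend only on $(\theta,e)$.

Let $\mathcal J=\{3,\dots,\lfloor E/2\rfloor\}$. For $j\in\mathcal J$, let $\phi_j\ne0$ be the history at time $0$ that consists of a single unit pulse in slot $-j$. Let $u$ consist of $kE$ moves $(\lambda,E)$, where $k\ge1$. Starting from $\phi_j$, these moves fill slots $0,\dots,kE-1$. The last nonzero coefficient is $c_{i_0}=\lambda^k$, where $i_0=kE-j$.

Put $T=i_0+E+3$ and choose signs $\epsilon_{j'}=\pm1$ for $j'\in\mathcal J$. Fill slots $kE,\dots,T-1$ with $c_{T-j'}=\epsilon_{j'}\lambda c_{i_0}$ and with zeros elsewhere. These moves are allowed, because $T-j'\ge kE$ and $e=E+3-j'$ lies in the required range. At time $T\ell$, all slots up to $i_0$ have left the history. Hence
\[
\phi(T\ell)=\lambda^{k+1}\sum_{j'\in\mathcal J}\epsilon_{j'}\phi_{j'} .
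\]
Suppose that $r_s\le kE\ell$. Applying Lemma~\ref{lem1} and averaging over the signs yields
\[
\lambda^{2k+2}\sum_{j'\in\mathcal J}|\phi_{j'}|_{P_u}^2<\min_{j\in\mathcal J}|\phi_j|_{P_u}^2 .
\]
Thus $\lambda^{2k+2}|\mathcal J|<1$. This is false for $k=\lfloor\ln|\mathcal J|/(2\ln(1/\lambda))\rfloor-1$. With this $k$ we conclude that
\[
r_s>kE\ell=(1+o(1))\frac{h\ln h}{2\ln(1/\lambda)} .
\]
Letting $\lambda\uparrow\gamma$ finishes the proof.
\end{proof}

\begin{remark}
Averaging over signs is the classical way to compare a cube with an ellipsoid; compare the tightness of the dimension factor in~\cite{ando}. The pulse train shows that every system covered by Theorem~\ref{th1} contains this obstruction in a dimension proportional to $h$. If $\gamma>1$, the move $(1,E)$ produces a nonzero periodic relaxed solution for large $h$. By Lemma~\ref{lem1}, no LKF of any order then exists.
\end{remark}

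\subsection{The Order at the Critical Gain}

This subsection treats the scalar system
\begin{equation}\label{crit}
x(\kappa+1)=ax(\kappa)-bx(\kappa-d(\kappa)),\quad b=1-a,
\end{equation}
with $0<a<1$, for which $\gamma=1$. The numbers $a$ and $d_l$ are fixed, and constants may depend on them.

The next lemma gives contraction rates for lengths and for areas. Part (a) is a Razumikhin-type estimate, and it shows that~\eqref{crit} is asymptotically stable for every $h$. Part (b) is modelled on the cancellation of meeting paths in the Karlin--McGregor formula~\cite{karlin}.

\begin{lemma}\label{lem3}
For system~\eqref{crit} and any delay sequence:

(a) $|\phi(\kappa)|_\infty$ is nonincreasing, and
\[
|\phi(2h+1)|_\infty\le(1-2ba^{h+1})|\phi(0)|_\infty .
\]

(b) Every product $\Phi$ of at least $2hk$ matrices $A_d$ satisfies
\[
\sigma_1(\Phi)\sigma_2(\Phi)\le(h+1)^2\big(1-a^{\lceil h/2\rceil}\big)^k .
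\]
\end{lemma}

\begin{proof}
(a) Monotonicity follows from $a+b=1$. Let $|\phi(0)|_\infty=1$, $\kappa\ge h$ and $d=d(\kappa)$. Iterating~\eqref{crit} gives $|x(\kappa)-a^dx(\kappa-d)|\le1-a^d$. Therefore
\begin{align*}
|x(\kappa+1)|&\le|a^{d+1}-b|+a-a^{d+1}\\
&=1-2\min\{a^{d+1},b\}\le1-2ba^{h+1}.
\end{align*}

(b) For two solutions $x,\hat x$ with the same delays, put
\[
W(t,t')=x(t)\hat x(t')-x(t')\hat x(t).
\]
Let $\omega(\kappa)$ be the maximum of $|W(t,t')|$ over $t,t'\in[\kappa-h,\kappa]$. Each $W(\cdot,t')$ solves~\eqref{crit} and $W$ is antisymmetric, so $\omega$ is nonincreasing. For $0\le t'<t\le t'+h$, we have
\[
|W(t,t')|\le a|W(t-1,t')|+b\,\omega(t-1).
\]
Since $W(t',t')=0$, induction gives $|W(t,t')|\le(1-a^{|t-t'|})\omega(0)$ whenever $t,t'\ge0$ and $|t-t'|\le h$.

Now fix $t'\ge h$. On the $h+1$ consecutive times from $t'-\lfloor h/2\rfloor$ to $t'+\lceil h/2\rceil$, the solution $W(\cdot,t')$ is bounded by $(1-a^{\lceil h/2\rceil})\omega(0)$. By (a), the bound persists at all later times. Hence
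\[
\omega(2h)\le(1-a^{\lceil h/2\rceil})\omega(0).
\]
Taking coordinate vectors as initial histories bounds every $2\times2$ minor of $\Phi$ by $(1-a^{\lceil h/2\rceil})^k$. The matrix of these minors has size less than $(h+1)^2$ and spectral norm $\sigma_1\sigma_2$, which proves (b).
\end{proof}

\begin{theorem}\label{th2}
For system~\eqref{crit} with fixed $d_l$ and all large $h$,
\[
c\,h\,a^{-h/2}\le r_s(h)\le C\,h^2a^{-h/2}.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $F(\phi)$ be the supremum of $\sum_{i\ge0}|\phi(i)|^2$ over all delay sequences, with $\phi(0)=\phi$. By Lemma~\ref{lem3}(a), $F(\phi)\le\Lambda|\phi|^2$ with $\Lambda=Ch^2a^{-h}$. Moreover, $\sqrt F$ is a norm and $F(A_d\phi)\le F(\phi)-|\phi|^2$.

For $w\in\mathcal D^r$, let $\Phi_w=A_{w_{r-1}}\cdots A_{w_0}$. By Lemma~\ref{lem3}(b), some $r\le Ch^2a^{-h/2}$ gives $\sigma_1\sigma_2\le1/(8\Lambda)$ for every $\Phi_w$. Let $R_w$ be the leading term in the singular value decomposition of $\Phi_w$. Then $\|R_w\|=\sigma_1$ and $\|\Phi_w-R_w\|=\sigma_2$, so
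\begin{equation}\label{rank}
|F(\Phi_w\phi)-F(R_w\phi)|\le2\Lambda\sigma_1\sigma_2|\phi|^2\le\tfrac14|\phi|^2 .
\end{equation}
Because $R_w$ has rank at most one, $F(R_w\phi)$ is a nonnegative quadratic form in $\phi$. With $w=(d(\kappa),\dots,d(\kappa+r-1))$, define
\[
V(\kappa)=\sum_{i=0}^{r-1}|\phi(\kappa+i)|^2+F(R_w\phi(\kappa)).
\]
If $R_w$ were replaced by $\Phi_w$, the forward difference would be at most $-|\phi(\kappa)|^2$. By~\eqref{rank} and $\|A_d\|^2\le2$, the actual difference is at most $-\frac14|\phi(\kappa)|^2$. So $V$ is a scheduled LKF of order $r$.

\emph{Lower bound.} Fix an integer $m$ with $a^m<1/2$. Put
\begin{align*}
\ell&=\lfloor(h+1)/2\rfloor,&T&=\ell-d_l-m,\\
\lambda&=1-a^T,&\beta&=a^{m+d_l}/(1-a^m)\in(0,1).
\end{align*}
Let $y(0)=0$ and $y(t+1)=ay(t)-bv(t)$. The input $v$ equals $-1$ for $T$ steps, then $0$ for $d_l$ steps, then $\beta\lambda$ for $m$ steps. This gives $y(T)=\lambda$ and $y(\ell)=0$. Extend $y$ by zero and form the train~\eqref{train}.

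For $0\le\theta\le\lambda$ and $e\in\{1,2\}$, the move $c_i=-\theta c_{i-e}$ is realized by relaxed delays that depend only on $(\theta,e)$. Indeed, the delayed terms required in the three phases of slot $i$ are
\[
\tfrac\theta\lambda\,x((i-e)\ell+T),\qquad0,\qquad\beta\,x(i\ell+T).
\]
They are obtained by mixing the displayed samples with $x((i-1)\ell)=0$. All delays used lie in $[d_l,2\ell-1]$.

Since $2\ell-1\le h\le2\ell$, the history $\phi(i\ell)$ is an injective linear function of $z=(c_{i-1},c_{i-2})$, and we identify the two. The move $(\theta,e)$ acts by $(z_1,z_2)\mapsto(-\theta z_e,z_1)$. Let $u$ consist of $2k$ moves $(\lambda,2)$, which together multiply $z$ by $(-\lambda)^k$. In addition:
\begin{itemize}
\item the moves $(\lambda,1),(\lambda,2)$ send $(1,0)$ to $-\lambda(1,1)$;
\item the moves $(\lambda,1),(\lambda^2,2),(\lambda,2)$ send $(1,0)$ to $\lambda^2(1,-1)$;
\item the move $(\lambda,2)$ sends $(0,1)$ to $-\lambda(1,0)$.
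\end{itemize}
If $r_s\le2k\ell$, Lemma~\ref{lem1} therefore gives
\[
\lambda^{k+3}|(1,\pm1)|_{P_u}<\min\{|(1,0)|_{P_u},|(0,1)|_{P_u}\}.
\]
The parallelogram law yields $\lambda^{2k+6}<1/2$. By Bernoulli's inequality, this is false for $k=\lfloor a^{-T}/4\rfloor-3$. Hence $r_s>2k\ell\ge c\,h\,a^{-h/2}$.
\end{proof}

\begin{theorem}\label{th3}
For system~\eqref{crit} with fixed $d_l$ and all large $h$,
\[
c\,h^{-2}a^{-h}\le r_c(h)\le C\,h(\ln h)\,a^{-h}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from~\eqref{plain}, Lemma~\ref{lem3}(a) and $|\phi|^2\le(h+1)|\phi|_\infty^2$.

For the lower bound, let $P$ define a constant LKF of order $r$, so that $\mathrm{tr}\,P>0$. Put $N=h+r+1$. Along every solution,
\[
Q(t)=|\mathrm{col}\{x(t+1),\dots,x(t+N)\}|_P^2
\]
is nonincreasing for $t\ge0$. Set $L=h-2d_l-2$ and $\varepsilon=a^{L-2d_l-2}$. We may assume $N\varepsilon\le1/h$, since otherwise the bound already holds. We construct an almost undamped oscillation, and then raise the mean of $Q$ by randomizing one delay in each cycle.

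\emph{Step 1: cycles.} Take times $t_i$, $i\ge-1$, with $t_0=0$ and $t_{i+1}-t_i\in\{L,L+1\}$. Put $s_i=x(t_i)$ and call $\tau_i=t_i+2d_l+1$ a \emph{mark}. On the cycle $[t_i,t_{i+1})$, $i\ge0$, let the delayed term be $s_{i-1}$ for the first $d_l$ steps and $s_i$ afterwards, except at the mark. At the mark, a \emph{quiet} cycle uses $x(t_i+d_l+1)$, while a \emph{noisy} cycle uses $s_i$ or $s_{i-1}$. All these delays lie in $\mathcal D$.

Start from $s_0=1$ and $s_{-1}=-\rho$, where $|\rho-1|\le4\varepsilon$. No other initial value is used, and $|x(t)|\le2$ for $t\ge0$. After the mark, $x+s_i$ is multiplied by $a$ at each of at least $L-2d_l-2$ steps. Induction shows that $|x|\le2|s_i|$ on cycle $i$ and
\begin{equation}\label{cycle}
|s_{i+1}+s_i|\le3\varepsilon|s_i|\le4\varepsilon|s_{i+1}| .
\end{equation}
Let $\psi$ be the profile of a quiet cycle with $(s_i,s_{i-1})=(1,-1)$. Then $|\psi|\le1$ and $\psi(d_l+1)=2a-1$. By linearity, every quiet cycle satisfies
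\begin{equation}\label{profile}
|x(t)-s_i\psi(t-t_i)|\le4\varepsilon|s_i| .
\end{equation}
In particular, for some $p_i=a+O(\varepsilon)$,
\begin{equation}\label{mean}
x(t_i+d_l+1)=p_is_i+(1-p_i)s_{i-1}.
\end{equation}

\emph{Step 2: random lengths.} Divide time into blocks $[jM,(j+1)M)$, where $M=L(L+1)$. For each block, an independent fair coin selects either $L$ cycles of length $L+1$ or $L+1$ cycles of length $L$. Let $\vartheta$ be independent of the coins and uniform on $\{0,\dots,h-1\}$. With all cycles quiet, put $f(\rho)=\mathbb E\,Q(\vartheta)$. We claim that
\begin{equation}\label{quiet}
f(\rho)\le Ch^2\,\mathrm{tr}\,P .
\end{equation}
Let $t'$ lie in block $j+1$ and in cycle $i$. By~\eqref{cycle} and~\eqref{profile},
\[
x(t')=\pm x(jM)\psi(t'-t_i)+O(h\varepsilon).
\]
The sign is given by the parity of the number of cycles between $jM$ and $t_i$. Reversing coin $j$ changes this sign and preserves the position of $t'$ in its cycle. So the mean of $x(t')$, given the coins before $j$, is $O(h\varepsilon)$.

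It follows that $|\mathbb E\,x(t)x(t')|\le Ch\varepsilon$ for $t\ge0$ and $t'\ge t+2M$. The second-moment matrix of $N$ consecutive samples thus has absolute row sums at most $16M+CNh\varepsilon\le Ch^2$. This bounds its spectral norm and proves~\eqref{quiet}.

\emph{Step 3: noisy cycles.} Fix $\vartheta$ and the cycle lengths, and let $x,s_i,p_i$ belong to the quiet solution. Let $\tilde x$ have the same initial values and only noisy cycles. At each mark $\tau_i$ it uses, independently, $\tilde x(t_i)$ with probability $p_i$ and $\tilde x(t_{i-1})$ otherwise. By~\eqref{mean}, $x$ and $\mathbb E\tilde x$ solve the same relaxed equation, so they coincide.

Put $g_\tau(t)=a^{t-\tau-1}$ for $t>\tau$, and $g_\tau(t)=0$ otherwise. The two conditional means of $\tilde x$, given the choice at $\tau_i$, differ by
\[
-b(s_i-s_{i-1})(g_{\tau_i}+\delta_i),\qquad|\delta_i(t)|\le2\varepsilon .
\]
To see the bound, note that $g_{\tau_i}+\delta_i$ is the response of the relaxed equation to a unit jump at time $\tau_i+1$. It equals $g_{\tau_i}$ up to $t_{i+1}$, where it is at most $\varepsilon$. Afterwards, its delayed terms involve only its values at the times $t_j$ with $j\ge i$. Its modulus therefore stays at most $\varepsilon$.

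Let $I$ index the marks in $[\vartheta,\vartheta+N-1]$, so that $|I|\le N$. By~\eqref{cycle} and $N\varepsilon\le1/h$, we have $|s_i-s_{i-1}|\ge1/2$ for $i\in I$. Restrict all sequences to $[\vartheta+1,\vartheta+N]$, and write $\tilde Q$ for $Q$ along $\tilde x$. Bessel's inequality for the centred independent choices gives
\begin{align*}
\mathbb E\,\tilde Q(\vartheta)-Q(\vartheta)
&\ge c\sum_{i\in I}|g_{\tau_i}+\delta_i|_P^2\\
&\ge c\Big(\tfrac12\sum_{i\in I}|g_{\tau_i}|_P^2-4N^2\varepsilon^2\,\mathrm{tr}\,P\Big).
\end{align*}
The vectors $g_{\vartheta+k}$, $0\le k<N$, are the columns of $\Gamma=(I_N-aS)^{-1}$, where $S$ is the lower shift matrix. This matrix satisfies $\Gamma\Gamma^\top\succeq I_N/4$. Every $h$ consecutive nonnegative times contain a mark, so each $\vartheta+k$ is a mark with probability at least $1/h$. The last sum thus has mean at least $\mathrm{tr}\,P/(4h)$. Averaging over $\vartheta$ and the lengths gives, for large $h$,
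\begin{equation}\label{noise}
\mathbb E\,\tilde Q(\vartheta)\ge f(\rho)+c\,h^{-1}\mathrm{tr}\,P .
\end{equation}

\emph{Step 4: comparison.} Start from a value of $\rho$ at which the continuous function $f$ attains its minimum $f_*$ on $[1-4\varepsilon,1+4\varepsilon]$. Run $m=\lceil(N+h)/M\rceil$ quiet blocks, so that $\mathbb E\,Q(\vartheta)=f_*$. By~\eqref{cycle}, the data at time $mM$ are $x(mM)$ times initial data of the kind in Step~1. Also $x(mM)^2\ge1-\eta$, where
\[
\eta=6\varepsilon m(L+1)\le C\varepsilon(N/h+h)\le\tfrac12 .
\]
Continue with the noisy process of Step~3, using fresh coins. Every realization is a solution of~\eqref{crit}, so $Q(\vartheta)\ge Q(mM+\vartheta)$. By~\eqref{noise},
\[
f_*\ge(1-\eta)\big(f_*+c\,h^{-1}\mathrm{tr}\,P\big).
\]
Together with~\eqref{quiet}, this forces $\eta\ge c\,h^{-3}$. Hence $N\ge c\,h^{-2}a^{-h}-h^2$, which gives the lower bound for large $h$.
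\end{proof}

\begin{remark}
By~\eqref{cycle}, the joint spectral radius of~\eqref{crit} satisfies $\varrho\ge(1-3\varepsilon)^{1/L}$. The general guarantee~\eqref{known} therefore applies only from order $c\,h(\ln h)a^{-h}$ onwards. Theorem~\ref{th2} does better because long products become nearly rank one well before they all become small, and on a line every squared norm is quadratic. Theorem~\ref{th3} shows that constant weights cannot obtain this gain in the exponent.
\end{remark}

\section{Numerical examples}

Both examples concern the benchmark used in~\cite{gao,chen,zhang,source}:
\begin{equation}\label{bench}
B=\begin{bmatrix}0.8&0\\0.05&0.9\end{bmatrix},\quad
B_d=\begin{bmatrix}-0.1&0\\-0.2&-0.1\end{bmatrix}.
\end{equation}

\begin{example}\label{ex1}
The first component of~\eqref{bench} is autonomous and has $\gamma=1/2$. When it vanishes, the second component solves~\eqref{crit} with $a=0.9$. Any LKF for~\eqref{bench} thus restricts to an LKF of the same kind and order for~\eqref{crit}.

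Conversely, let $V_1,V_2$ be LKFs of order $r$ for the two scalar systems, and evaluate them on the two components. For each of the finitely many delay words, $\Delta V_1$ is negative definite in the first history, and $\Delta V_2$ is negative definite where that history vanishes. Hence a large multiple of $V_1$ plus $V_2$ is an LKF for~\eqref{bench}.

Consequently,~\eqref{bench} is asymptotically stable on every bounded delay interval, and Theorems~\ref{th2} and~\ref{th3} hold for it with $a=0.9$. Table~\ref{tab1} lists the resulting MAUBs.

\begin{table}[ht!]
\centering
\caption{Largest $h$ certified at order $r$, for fixed $d_l$ and $r\to\infty$.}
\label{tab1}
\begin{tabular}{ll}
\toprule
Weights & MAUB\\
\midrule
Constant & $\sim\ln r/\ln(10/9)\approx9.49\ln r$\\
Scheduled & $\sim2\ln r/\ln(10/9)\approx18.98\ln r$\\
\bottomrule
\end{tabular}
\end{table}
\end{example}

\begin{example}\label{ex2}
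We show that~\eqref{bench} has no scheduled LKF of order one if $\mathcal D$ contains $25$ and $37$. Otherwise,~\eqref{crit} with $a=0.9$ would have one, with matrices $P_d$.

Put $\theta=0.078$, $z=e^{\mathrm i\theta}$ and $\chi_d=10z-9+z^{-d}$. Then
\[
\chi_{25}\approx0.59941-0.14975\,\mathrm i,\quad
\chi_{37}\approx0.00208+0.52639\,\mathrm i .
\]
Let $\phi_\alpha$ be the history at time $0$ of $x(\kappa)=\sin(\theta\kappa-\alpha)$. If $\alpha=\arg((1-p)\chi_{25}+p\chi_{37})$, the relaxed delay with weights $1-p$ on $25$ and $p$ on $37$ maps $\phi_\alpha$ to $\phi_{\alpha-\theta}$. The functions
\[
U(\alpha)=\phi_\alpha^\top P_{25}\phi_\alpha,\quad
D(\alpha)=\phi_\alpha^\top(P_{37}-P_{25})\phi_\alpha
\]
are linear combinations of $1$, $\cos2\alpha$ and $\sin2\alpha$. For each such pair $(p,\alpha)$ and every $q\in[0,1]$, Lemma~\ref{lem1} gives
\begin{equation}\label{three}
U(\alpha-\theta)+qD(\alpha-\theta)<U(\alpha)+pD(\alpha).
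\end{equation}

Take the three values $p_k$ in Table~\ref{tab2} and the corresponding angles $\alpha_k$. Put $m_k=\sin2(\alpha_{k+2}-\alpha_{k+1})$, with indices modulo $3$, so that $\sum m_ke^{2\mathrm i\alpha_k}=0$ identically. Define $q_1,q_2,q_3$ by the three real linear equations
\begin{align*}
\sum m_kq_k&=\sum m_kp_k,\\
\sum m_kq_ke^{2\mathrm i(\alpha_k-\theta)}&=\sum m_kp_ke^{2\mathrm i\alpha_k}.
\end{align*}
Table~\ref{tab2} shows that $m_k>0$ and $0<q_k<1$, and no other numerical fact is needed. Add the three inequalities~\eqref{three} with weights $m_k$. The two sides are then exactly equal, which is a contradiction.

\begin{table}[ht!]
\centering
\caption{The certificate of Example~\ref{ex2} (last three columns rounded).}
\label{tab2}
\begin{tabular}{ccrcc}
\toprule
$k$ & $p_k$ & $\alpha_k$ & $m_k$ & $q_k$\\
\midrule
1 & 0 & $-0.2448$ & 0.971 & 0.075\\
2 & 0.5 & $0.5594$ & 0.276 & 0.054\\
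3 & 0.92 & $1.4656$ & 0.999 & 0.970\\
\bottomrule
\end{tabular}
\end{table}

For $d_l\le25$, the MAUB at order one is therefore at most $36$. For comparison,~\cite[Table~II]{source} lists the value $32$ for the criterion of~\cite{chen} at $d_l=25$.

The last row of that table reports the intervals $[2,37]$, $[6,38]$, $[10,39]$, $[15,41]$, $[20,43]$ and $[25,47]$. Each contains both $25$ and $37$. The functional of~\cite{source} is quadratic in $\phi(\kappa)$, with weights that depend on $d(\kappa)$ only. By Remark~\ref{rem1}, it cannot have the claimed decrease on any of these intervals. The derivation there represents $x(\kappa+1-d(\kappa+1))$ by $x(\kappa+1-d(\kappa))$, which is not valid when the delay changes. The system is nevertheless stable on all six intervals, by Example~\ref{ex1}.
\end{example}

\section{Conclusion}

This letter studied the order of differences that a quadratic LKF needs under an arbitrarily varying delay. For a Schur undelayed matrix, $0<\gamma<1$ and $d_l\le h/2$, the order is asymptotic to $h\ln h/(2\ln(1/\gamma))$, and scheduling does not change the leading term. For the critical scalar system with fixed $d_l$, and hence for the standard benchmark, the order is exponential in $h$, and scheduling halves the exponent. The exact polynomial factors, general matrices with $\gamma=1$, and rate-bounded delays remain open.

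\end{document}
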